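\documentclass[aps,pra,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Proving the Quantum Donsker-Varadhan Representation Through a Single Test Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the quantum Donsker-Varadhan representation (QDVR) of Shin, Lee, and Jeong. The QDVR says that the Gibbs variational formula still approximates the von Neumann entropy of a $d$-dimensional state $\rho$ of rank $r$ when its domain is restricted to positive matrices of rank $r$ and sufficiently large trace $c$. We evaluate the formula at the one matrix $\log(I+\lambda\rho)$ whose trace is $c$. This matrix has the correct rank automatically, and the error estimate uses only that the eigenvalues of $\rho$ are at most one. No spectral cutoff is needed, and neither the rank nor the trace has to be corrected afterwards. For accuracy $\varepsilon$ on $n$ qubits, the argument also relaxes the hypothesis $c\geq 2rn+r\log(1/\varepsilon)$ to $c\geq r\log(d/\varepsilon)$, where $d=2^n$.
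\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Quantum mutual information measures the total correlation between two quantum systems. It is a signed sum of three von Neumann entropies, so any estimator of the entropy $S(\rho)=-\Tr(\rho\log\rho)$ also estimates the mutual information.

One family of estimators writes the entropy as the optimal value of a loss function and trains a model to approach it. Classically, Belghazi \emph{et al}.~\cite{BBR+18} did this for mutual information, using the formula of Donsker and Varadhan~\cite{DV83}. Quantum versions were developed by Shin \emph{et al}.~\cite{SLJ24}, Goldfeld \emph{et al}.~\cite{GPSW23}, and Lee \emph{et al}.~\cite{LKL23}. Sreekumar \emph{et al}.~\cite{SGW25} later proved error bounds for the estimators of measured relative entropies in Ref.~\cite{GPSW23}, for pairs of states at bounded Thompson distance.

The main theorem of Ref.~\cite{SLJ24}, its Proposition~2, is the quantum Donsker-Varadhan representation (QDVR). For an $n$-qubit state of rank $r$, it confines the optimization to density matrices of rank $r$, scaled by any fixed $c\geq 2rn+r\log(1/\varepsilon)$, at a cost of less than $\varepsilon$ in accuracy. Ji \emph{et al}.~\cite{JLS+25} restate it and apply it to quantum uncommon information. The only earlier proof known to us is the original one, which truncates the spectrum of $\rho$, estimates the small and large eigenvalues separately, and then adjusts the trace.

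In this work, we replace these steps with a single choice: the test matrix $\log(I+\lambda\rho)$, with $\lambda$ determined by its trace. The QDVR then follows in a few lines, for every $\varepsilon>0$ and under a weaker hypothesis on $c$. Apart from the spectral theorem, the proof uses only the scalar Jensen inequality and the intermediate value theorem.

Section~\ref{sec:prelim} fixes the notation and recalls the earlier argument for comparison. Section~\ref{sec:qdvr} contains the entire proof. Section~\ref{sec:est} is a supplement on how small $c$ can be, and Sec.~\ref{sec:concl} concludes.

\textbf{Note on related work.} The statement of the QDVR, and the plan of testing the Gibbs formula on a regularized logarithm of $\rho$, come from Ref.~\cite{SLJ24}. Regularizing a logarithm by adding a multiple of the identity is a standard device; see, e.g., Ref.~\cite{DP19}. In particular, our Eq.~\eqref{eq:gap} slightly sharpens a special case of the relative entropy bound $D(\rho\|a\rho+(1-a)\sigma)\leq-\log a$, familiar from Audenaert's work on the skew divergence~\cite{A11,A13}, namely the case $\sigma=I/d$, $a=\lambda/(d+\lambda)$. Our contribution is the observation that this regularization, normalized as $\log(I+\lambda\rho)$, meets the positivity, rank, and trace constraints of the QDVR all at once.

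\section{Preliminaries}\label{sec:prelim}
\subsection{Von Neumann Entropy and the Loss Function}
Logarithms are natural, and $d=2^n$ is the dimension. (The proofs work for any $d$ and any $n\geq\log d$.) We fix a density matrix of rank $r$,
\begin{equation*}
\rho=\sum_{i=1}^r p_i\ket{\psi_i}\bra{\psi_i},\qquad 0<p_i\leq 1,
\end{equation*}
where $\{\ket{\psi_i}\}_{i=1}^d$ is an orthonormal basis. Its entropy is $S(\rho)=-\sum_{i=1}^r p_i\log p_i\geq0$, and $P$ denotes the projector onto its support. For Hermitian matrices $H$ and $T$ and a real constant $c$, we define, as in Ref.~\cite{SLJ24},
\begin{align}
f(H)&=-\Tr(\rho H)+\log\Tr(e^H),\\
g(T)&=f(cT).
\end{align}

\subsection{The Truncation Argument}
This subsection is not used in our proof. The argument of Ref.~\cite{SLJ24} cites the Gibbs variational principle for the lower bound on $g$ and obtains the upper bound in three steps.
\begin{enumerate}
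\item It chooses a cutoff $k=\varepsilon/d^2$, forms the matrix with eigenvalues $\max\{\log(p_i/k),0\}$, and bounds its trace.
\item It estimates $f$ at this matrix by splitting each sum according to whether $p_i<k$.
\item It raises the trace to exactly $c$, appealing to the identity $f(H+sI)=f(H)$.
\end{enumerate}
The last step needs a further argument. Truncation can lower the rank below $r$, whereas adding $sI$ with $s>0$ raises it to $d$. One can repair this by adding $sP$ instead and checking that $f$ does not increase. The repaired proof still has a cutoff, a split of the spectrum, and a correction step with its own estimate. The proof below has none of them.

\section{Quantum Donsker-Varadhan Representation}\label{sec:qdvr}
The lower bound is the inequality in the Gibbs variational principle. We include its standard proof (cf.\ Ref.~\cite{C10} and Appendix~A of Ref.~\cite{LKL23}) so that nothing is left to a citation.

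\begin{theorem}[Gibbs Inequality]\label{thm:gibbs}
Every Hermitian matrix $H$ satisfies $f(H)\geq S(\rho)$.
\end{theorem}

\begin{proof}
Let $h_i=\bra{\psi_i}H\ket{\psi_i}$. Jensen's inequality, applied in an eigenbasis of $H$, gives $\bra{\psi_i}e^H\ket{\psi_i}\geq e^{h_i}$. Hence
\begin{equation}\label{eq:peierls}
\Tr(e^H)\geq\sum_{i=1}^d e^{h_i}\geq\sum_{i=1}^r p_i\,\frac{e^{h_i}}{p_i}.
\end{equation}
By concavity of the logarithm,
\begin{equation*}
\log\Tr(e^H)\geq\sum_{i=1}^r p_i(h_i-\log p_i),
\end{equation*}
and the right-hand side is $\Tr(\rho H)+S(\rho)$.
\end{proof}

The upper bound, which is the substance of the QDVR, comes from one test matrix.

\begin{lemma}[Test Matrix]\label{lem:test}
For every $c>0$, there is a density matrix $T_0$ of rank exactly $r$ such that
\begin{equation}\label{eq:test}
g(T_0)-S(\rho)\leq(d-1)e^{-c/r}.
\end{equation}
\end{lemma}

\begin{proof}
As $\lambda$ runs from $0$ to $\infty$, the sum $\sum_{i=1}^r\log(1+\lambda p_i)$ increases continuously from $0$ to $\infty$. Choose $\lambda>0$ so that it equals $c$. Then
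\begin{equation}
T_0=\frac1c\log(I+\lambda\rho)
\end{equation}
is a density matrix with the same support as $\rho$, and $\Tr(e^{cT_0})=d+\lambda$. Since $p_i\leq1$,
\begin{equation}\label{eq:key}
(1+\lambda)p_i\;\leq\;1+\lambda p_i\;\leq\;1+\lambda.
\end{equation}
The left inequality gives $\Tr(c\rho T_0)\geq\log(1+\lambda)-S(\rho)$, so
\begin{equation}\label{eq:gap}
g(T_0)-S(\rho)\leq\log\frac{d+\lambda}{1+\lambda}\leq\frac{d-1}{1+\lambda}.
\end{equation}
The right inequality gives $c\leq r\log(1+\lambda)$, that is, $1+\lambda\geq e^{c/r}$.
\end{proof}

\begin{proposition}[Quantum Donsker-Varadhan Representation]\label{prop:qdvr}
Let $\rho$ be a $d$-dimensional density matrix of rank $r$, let $\varepsilon>0$, and let $c\geq r\log(d/\varepsilon)$. Then
\begin{equation}\label{eq:qdvr}
0\leq\inf_T g(T)-S(\rho)<\varepsilon,
\end{equation}
where $T$ ranges over the $d$-dimensional density matrices of rank exactly $r$. In particular, this holds whenever $c\geq 2rn+r\log(1/\varepsilon)$.
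\end{proposition}

\begin{proof}
Theorem~\ref{thm:gibbs} gives the lower bound. For $c>0$, Lemma~\ref{lem:test} gives the upper bound, because $e^{-c/r}\leq\varepsilon/d$. In the degenerate case $c\leq0$, which can occur only if $\varepsilon\geq d$, we have directly $g(P/r)\leq-c/r+\log d\leq\log\varepsilon<\varepsilon$. The last assertion follows from $2n\geq\log d$.
\end{proof}

\section{Von Neumann Entropy Estimation with a Smaller Trace}\label{sec:est}
The constant $c$ governs the cost of evaluating the loss function~\cite{SLJ24}. Measuring the observable $cT$ produces a number in $[0,c]$, so $O(c^2/\varepsilon^2)$ copies of $\rho$ determine $g(T)$ to within $\varepsilon$ with high constant probability. It is therefore natural to ask how small $c$ may be. For $r\leq d/2$ and $\varepsilon\leq1$, the same test matrix answers this up to an additive term $2r$.

\begin{proposition}[Nearly Optimal Trace]\label{prop:sharp}
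Let $\varepsilon>0$ and
\begin{equation}
c_1=r\log\left(1+\frac{d}{r\varepsilon}\right).
\end{equation}
\begin{enumerate}
\item[(i)] If $c\geq c_1$, then Eq.~\eqref{eq:qdvr} holds for every $\rho$ of rank $r$.
\item[(ii)] If $r\leq d/2$, $\varepsilon\leq1$, and $0<c\leq c_1-2r$, then Eq.~\eqref{eq:qdvr} fails for $\rho=P/r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts are proved in the Appendix.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have derived the QDVR from the Gibbs inequality, the test matrix $\log(I+\lambda\rho)$, and the two scalar inequalities in Eq.~\eqref{eq:key}. The proof treats all nonzero eigenvalues alike and meets the rank and trace constraints exactly. It also lowers the required trace, to a nearly optimal value when $r\leq d/2$ and $\varepsilon\leq1$.

Like the original theorem, these results concern the infimum of the loss function. They do not bound the number of circuit parameters or training steps needed to approach it, a question raised in Ref.~\cite{SLJ24}.

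\section*{Data availability}
No data were generated for this work.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:sharp}}
(i) Take $\lambda$ and $T_0$ from the proof of Lemma~\ref{lem:test}. By concavity of the logarithm,
\begin{equation*}
c=\sum_{i=1}^r\log(1+\lambda p_i)\leq r\log\left(1+\frac{\lambda}{r}\right).
\end{equation*}
Thus $c\geq c_1$ forces $\lambda\geq d/\varepsilon$, and Eq.~\eqref{eq:gap} gives $g(T_0)-S(\rho)<\varepsilon$. The lower bound is again Theorem~\ref{thm:gibbs}.

(ii) Let $\rho=P/r$, so that $S(\rho)=\log r$, and let $T$ be any density matrix. The numbers $h_i=c\bra{\psi_i}T\ket{\psi_i}$ are nonnegative and sum to $c$. Hence
\begin{equation*}
m:=\Tr(c\rho T)=\frac1r\sum_{i=1}^r h_i\leq\frac cr.
\end{equation*}
The first inequality in Eq.~\eqref{eq:peierls} and convexity of the exponential give $\Tr(e^{cT})\geq re^m+d-r$. Writing $x=d/r\geq2$, we obtain
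\begin{align*}
g(T)-S(\rho)&\geq\log\left(1+(x-1)e^{-m}\right)\\
&\geq\log\left(1+(x-1)e^{-c/r}\right).
\end{align*}
If $c\leq c_1-2r$ and $\varepsilon\leq1$, then
\begin{equation*}
(x-1)e^{-c/r}\geq e^2\varepsilon\,\frac{x-1}{x+\varepsilon}\geq\frac{e^2\varepsilon}{3}\geq2\varepsilon.
\end{equation*}
Since $e^\varepsilon\leq1+(e-1)\varepsilon<1+2\varepsilon$ for $0<\varepsilon\leq1$, it follows that $\inf_Tg(T)-S(\rho)\geq\log(1+2\varepsilon)>\varepsilon$. \hfill$\square$

\end{document}
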